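# Extracting Approximate Frequent Itemsets From Error-Tolerant Itemsets: A Sharp Bound on the Loss of Support

Claude

*Autonomous unpublished manuscript*

## Abstract

An approximate frequent itemset (AFI) allows a fraction $\epsilon_r$ of errors in each supporting transaction and a fraction $\epsilon_c$ in each item. The algorithm of Liu, Paulsen, Sun, Wang, Nobel and Prins first generates candidates that obey only the constraint on transactions, known as strong error-tolerant itemsets (ETI). It then searches each candidate for an AFI. We determine asymptotically how much support this second step must give up in the worst case.

For fixed $0<\epsilon_r\le\epsilon_c<1$ and $k\to\infty$, we construct arbitrarily large ETIs in which every AFI with at least $k$ items is supported by at most a fraction $(2\kappa+o(1))/\ln k$ of the transactions. Here $\kappa$ is an explicit function of the two thresholds, equal to 1 when they coincide. No postprocessing method can avoid this loss, even if it may discard both items and transactions.

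The construction is optimal, including its constant. Every ETI with sufficiently many items and transactions, in terms of $k$, contains an AFI with at least $k$ items and support $(2\kappa-o(1))/\ln k$. Polynomially many items and transactions suffice when $\epsilon_r<\epsilon_c$. For equal thresholds our proof requires $\exp(k^6)$.

## 1 Introduction

A transaction database can be stored as a binary matrix, with a row for each transaction and a column for each item. Frequent itemsets are then tall sub-matrices of 1s. Since a few recording errors can destroy such a sub-matrix, noise-tolerant models admit some 0s. The strong ETI model of Yang et al. [1] limits the fraction of 0s in each row, and so may report items that hardly ever occur. The AFI model of Liu et al. [2] excludes these items by limiting the fraction of 0s in each column as well.

The row constraint is easy to handle, since each transaction can be tested separately. The AFI algorithm therefore searches with this constraint and imposes the column constraint afterwards. In this paper we ask how much of a candidate can be guaranteed to survive that last step.

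### 1.1 Loss of Support in Postprocessing

Say that a transaction *supports* an itemset if it misses at most a fraction $\epsilon_r$ of its items. The search in [2] rests on the following necessary condition.

**Proposition 1** ([2, Theorem 4.1]). *If a $(j+1)$-itemset is an AFI with minimum support $minsup$, then each of its $j$-item subsets is supported by a fraction of the transactions that is at least*

$$minsup\cdot\left(1-\frac{j\epsilon_c}{\lfloor j\epsilon_r\rfloor+1}\right).\tag{1.1}$$

Candidates that pass this test go to a heuristic, which looks for an AFI by deleting transactions [2, Section 4.4]. No bound is given there on the size of what remains.

Two standard observations indicate what one might hope for. First, by averaging, a long ETI contains an exact $k$-itemset supported by about $(1-\epsilon_r)^k$ of its transactions.

Second, suppose that *both* thresholds may be raised to $\epsilon_r+\delta$. Take a sub-matrix that maximizes $\epsilon_r+\delta$ times its area, minus its number of 0s. It satisfies both constraints, since otherwise a deletion would improve it. Comparison with the whole ETI shows that it keeps at least a fraction $\delta$ of the rows and of the columns.

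The AFI algorithm, however, uses the same row threshold in both phases. We show that the correct order of support is then $1/\ln k$, for every fixed column threshold in $[\epsilon_r,1)$.

### 1.2 The Extraction Model

We abbreviate $a=\epsilon_r$ and $b=\epsilon_c$. These are fixed, and all constants may depend on them.

Let $D$ be an $n\times m$ binary matrix with transactions $T_0$ and items $I_0$. For each item $i$, define two functions on $T_0$:

$$z_i(t)=1-D(t,i),\qquad v_i(t)=a-z_i(t).$$

The *mass* of $T\subseteq T_0$ is $\mu(T)=|T|/n$. We write $\langle f\rangle_T$ for the average of $f$ over $T$, and omit the subscript when $T=T_0$. Also, $x_+=\max\{x,0\}$ and $x_-=\max\{-x,0\}$.

**Definition 1.1.** *$D$ is an ETI block if each row has at most $am$ zeros. A nonempty sub-matrix $T\times I$ is an AFI block if*

$$\sum_{i\in I}v_i(t)\ge0\ \text{ for all }t\in T,\qquad \langle z_i\rangle_T\le b\ \text{ for all }i\in I.$$

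*Let $\sigma_k(D)$ be the largest $\mu(T)$ among AFI blocks with $|I|\ge k$, or 0 if there is none.*

Thus $\sigma_k(D)$ is the support kept by a perfect postprocessor that must return at least $k$ items.

**Definition 1.2.** *For $0<a\le b<1$, let*

$$\kappa=\kappa(a,b)=\inf_{b<q\le1}\frac{q\ln(q/a)}{q-b}.\tag{1.2}$$

### 1.3 Challenges and Contributions

Our main result is that, for fixed $0<a\le b<1$, the worst value of $\sigma_k$ over ETI blocks that are sufficiently large in terms of $k$ is

$$\frac{2\kappa+o(1)}{\ln k}\qquad(k\to\infty).$$

Equivalently, suppose that a small fraction $\sigma$ of the transactions must be kept. The longest AFI that can be guaranteed then has $\exp((2\kappa+o(1))/\sigma)$ items as $\sigma\to0$, however long the candidate is.

The difficulty is that deletions cascade. Removing bad items can disqualify transactions, and removing those transactions can spoil further items. Our construction sustains such a cascade over $\Theta(\ln k)$ scales. To show that no cascade is worse, we use a potential that weights transactions exponentially according to their rank. A separate argument treats data in which the potential has no suitable starting point.

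### 1.4 Outline

Section 2 reviews earlier work. Section 3 gives the construction, and Section 4 proves the matching guarantee. Section 5 concludes. One lemma is proved in the appendix.

## 2 Background and Related Work

Work following [1, 2] has concentrated on algorithms and their evaluation. Cheng et al. [3] recover approximate itemsets from core patterns, and Gupta et al. [4] compare noise-tolerant miners experimentally. Poernomo and Gopalkrishnan [5] and Liu and Poon [6] give algorithms for models with faults bounded per item and per transaction, where computing support is NP-hard. We know of no earlier estimate of the worst-case value of $\sigma_k$ beyond elementary ones such as those in Section 1.1.

The closest results concern graphs. Erdős and Pach [7] showed that any graph on $Ck\ln k$ vertices, or its complement, has an induced subgraph on at least $k$ vertices with minimum degree about half its order. A random graph with edge probabilities on many scales showed that order $k\ln k/\ln\ln k$ is necessary. Kang et al. [8] obtained subgraphs on exactly $k$ vertices. Falgas-Ravry et al. [9] studied related *full subgraphs*, and the maximization in Section 1.1 is the matrix form of their Lemma 9.

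These graph problems have a single degree threshold. Ours has a hypothesis on rows only and two independent thresholds, and its loss depends on the number of items requested rather than on the size of the matrix.

The idea of a random construction on many scales comes from [7]. Our Lemma 1 adapts the repeated removal of sets of maximum discrepancy in [7, 8]. We also use ordered weighted averages [10], a minimax step like that in the hard-core lemma [11], and the energy increment behind weak regularity [12].

## 3 ETIs Without Long, Well-Supported AFIs

**THEOREM 1.** *Fix $0<a\le b<1$ and $\eta>0$. For all sufficiently large $k$ and every $m\ge k$, there is an ETI block $D$ with $m$ items and $n=m^2$ transactions such that*

$$\sigma_k(D)\le\frac{2\kappa+\eta}{\ln k}.$$

To illustrate the constant, let $x\ge1$ solve $x-\ln x=1+\ln(b/a)$. Differentiating in (1.2) gives $\kappa=x$ if $bx\le1$, and $\kappa=\ln(1/a)/(1-b)$ otherwise. Equal thresholds give $\kappa=1$ at every noise level. For $a=0.1$ and $b=0.2$ we get $\kappa\approx2.68$.

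The idea of the proof is to divide the transactions into ordered classes. Each class needs some items from a small set in order to meet the row constraint, and the earlier classes miss those items too often. An AFI block therefore cannot contain much more than its last class.

*Proof.* Fix $q\in(b,1]$ and $r\in(0,a/q)$ with

$$\frac{2q\ln(1/r)}{q-b}<2\kappa+\eta.$$

Put $\delta=\ln^{-2}k$ and $\gamma=k^{-1/2}\ln^2k$. Let $L$ be the largest integer with $(a-qr)r^{L-1}\ge3\gamma$, so that

$$L=(1+o(1))\frac{\ln k}{2\ln(1/r)}.\tag{3.1}$$

Choose nested itemsets $I_0=B_1\supseteq\dots\supseteq B_{L+1}$ with $|B_l|=\lfloor r^{l-1}m\rfloor$. Let $\lceil\delta n\rceil$ transactions contain every item. Divide the others as evenly as possible into classes $1,\dots,L$, each of mass at most $1/L+\delta$.

Generate the entries independently. For $t$ in class $l$, the probability that $D(t,i)=0$ is

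$$p_i(t)=\begin{cases}a+\gamma,& i\notin B_l,\\ 0,& i\in B_l\setminus B_{l+1},\\ q,& i\in B_{l+1}.\end{cases}$$

For the transactions containing every item, set $p_i(t)=0$.

The expected fraction of zeros in a row of class $l$ is at most

$$a+\gamma+1/m-(a-qr)r^{l-1}\le a-\gamma.$$

Since $\gamma^2m\ge\ln^4m$, Hoeffding's inequality shows that $D$ is an ETI block with probability at least $1-m^2e^{-2\gamma^2m}=1-o(1)$.

Let $e_i=z_i-p_i$. For $i\ne j$, the average $\langle e_ie_j\rangle$ has expectation 0 and variance at most $1/(16n)$. Hence $\sum_{i\ne j}\langle e_ie_j\rangle^2\le1$ with probability at least $15/16$. Fix an ETI block with this property. By the Cauchy–Schwarz inequality,

$$\Big\langle\Big(\sum_{i\in I}e_i\Big)^2\Big\rangle\le2|I|\qquad\text{for every }I\subseteq I_0.\tag{3.2}$$

Now let $T\times I$ be an AFI block with $|I|\ge k$. We may assume $\mu(T)>3\delta$. Let $l\ge1$ be the largest index for which the part $T^+$ of $T$ in classes $l,\dots,L$ has mass at least $\delta$. Then $\mu(T^+)\le1/L+2\delta$. Put $J=I\cap B_l$.

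Averaging the row constraints over $T^+$ and applying (3.2) gives

$$a|I|\ge(a+\gamma)(|I|-|J|)-\sqrt{2|I|/\delta}.$$

As $\gamma^2k\ge8/\delta$, it follows that $|J|\ge\gamma|I|/2\ge\sqrt k$.

The part of $T$ in classes $1,\dots,l-1$ has mass at least $\mu(T)-1/L-4\delta$. On this part, $p_i=q$ for every $i\in J$. Averaging the column constraints over $J$ and applying (3.2) again gives

$$b\,\mu(T)\ge q\big(\mu(T)-1/L-4\delta\big)-\sqrt{2/|J|}.$$

Therefore $\mu(T)\le(1+o(1))\,q/((q-b)L)$, and (3.1) completes the proof. ∎

The loss can occur even when the test (1.1) rejects nothing.

**Corollary 1.** *Under the conditions of Theorem 1, there are a database on $m$ items and a support threshold for which $I_0$ is a frequent strong ETI and every itemset passes the test (1.1). Nevertheless, every AFI block with at least $k$ items has at most $(2\kappa+\eta)/\ln k$ times the required support.*

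*Proof.* Take the matrix constructed above, and let $j_0=\lceil1/(a\delta)\rceil$. For each $j_0$-itemset, add $n$ transactions consisting of exactly those items. Set the required support to $n$ transactions.

Itemsets of length at most $j_0$ pass because of the added transactions. For $j>j_0$, the test asks for at most $n/(ja)\le\delta n$ transactions, and those containing every item suffice. Since $j_0<(1-a)k$, no added transaction belongs to an AFI block with at least $k$ items. ∎

The assumption $a\le b$ is needed for any guarantee of order $1/\ln k$. If $b<a$, use independent entries with zero probability $(a+b)/2$. For large $m$ and $n=m^2$, the argument above gives an ETI block satisfying (3.2). The column constraints then force $\sigma_k(D)\le8/((a-b)^2k)$.

## 4 Optimal Extraction of AFIs

Define

$$K(k)=\begin{cases}k^{3/2}\ln^{15}k,& a<b,\\ \exp(k^6),& a=b.\end{cases}$$

**THEOREM 2.** *Fix $0<a\le b<1$ and $\eta>0$. For all sufficiently large $k$, every ETI block with $n,m\ge K(k)$ satisfies*

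$$\sigma_k(D)\ge\frac{2\kappa-\eta}{\ln k}.$$

We first work with item weights $y\in[0,1]^m$ and transaction weights $w:T_0\to[0,1]$. Write

$$|y|=\sum_iy_i,\qquad s_y=\frac1m\sum_iy_iv_i.$$

We call $s_y(t)$ the *surplus* of transaction $t$.

### 4.1 A Rank-Weighted Potential

The first lemma applies when almost every transaction can be given a small positive surplus. It is the source of the constant $\kappa$.

**LEMMA 4.1.** *Let $0<a\le b<1$, $0<\gamma<1$ and $0<\xi<1/3$. Put*

$$d=\frac{1-3\xi}{\ln(1/\gamma)},\qquad\sigma=(1-\xi)\kappa d,$$

*and assume $\sigma\le\xi$ and $e^{-\xi/d}\le\xi$. Suppose that some $y^0$ has $s_{y^0}\ge\gamma$ on a set $U_0$ of mass at least $1-\xi$. Then there are weights $y,w$ with $|y|\ge\gamma m$ and $\langle w\rangle=\sigma$ such that*

1. *$s_y(t)\ge0$ whenever $w(t)>0$;*
2. *$\langle w(b-z_i)\rangle\ge0$ whenever $y_i>0$.*

*Proof.* Let $\phi(x)=e^{x/d}-1$. For a function $f$ whose values on $U$ are $f_1\ge\dots\ge f_{|U|}$, define

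$$\Psi_U(f)=\sum_{j=1}^{|U|}\Big[\phi\Big(\frac jn\Big)-\phi\Big(\frac{j-1}n\Big)\Big]f_j.$$

The coefficients are positive and increasing, and they sum to $\phi(\mu(U))$. By the rearrangement inequality, $\Psi_U$ is the minimum of such sums over all orderings of $U$. It is therefore superadditive and positively homogeneous. For $f\ge0$,

$$\Psi_U(f)=\int_0^\infty\phi\big(\mu\{t\in U:f(t)>x\}\big)\,dx.\tag{4.1}$$

Choose $U\subseteq U_0$ and $y\in[0,1]^m$ to maximize $\Psi_U(s_y)$, and put $u=\mu(U)$. Then $s_y\ge0$ on $U$, since otherwise removing the transaction of least surplus would increase the potential. Also,

$$\gamma\,\phi(\mu(U_0))\le\Psi_U(s_y)\le\phi(u)\,|y|/m.$$

This gives $|y|\ge\gamma m$. It also gives $e^{u/d}\ge\gamma e^{(1-\xi)/d}$, that is, $u\ge2\xi$.

For $x\ge\xi$ we have $(\ln\phi)'(x)=1/(d(1-e^{-x/d}))\le\kappa/\sigma$. Hence

$$\phi(u-x)\ge\phi(u)e^{-\kappa x/\sigma}\qquad(0\le x\le\sigma).\tag{4.2}$$

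Let $W$ be the set of transaction weights that vanish outside $U$ and have average $\sigma$. Every member of $W$ satisfies condition 1. Suppose that none satisfies condition 2. By the minimax theorem, there is a probability vector $\pi$ on $\{i:y_i>0\}$ such that $z=\sum_i\pi_iz_i$ has $\langle wz\rangle>b\sigma$ for all $w\in W$.

Put $F(x)=\mu\{t\in U:z(t)\le x\}$, and let $q\in[0,1]$ be least with $F(q)\ge\sigma$. Placing the weight on the smallest values of $z$ gives

$$\int_0^q(\sigma-F(x))\,dx>b\sigma.$$

Thus $q>b$, and the average of $F$ on $[0,q]$ is less than $\sigma(1-b/q)$. By (4.1), (4.2) and Jensen's inequality,

$$\frac{\Psi_U(z)}{\phi(u)}\ge\int_0^qe^{-\kappa F(x)/\sigma}\,dx>q\,e^{-\kappa(1-b/q)}\ge a,$$

where the last step follows from (1.2). Consequently $\Psi_U(z-a)>0$.

For small $\tau>0$, the vector $y-\tau\pi$ lies in $[0,1]^m$ and has surplus $s_y+(\tau/m)(z-a)$. By superadditivity it has larger potential than $y$, a contradiction. ∎

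### 4.2 Rounding

For the rest of the paper, set

$$\theta=k^{-1/2}\ln^{-5}k,\qquad N=k\ln^{12}k,$$

so that $\theta^2N=\ln^2k$.

**LEMMA 4.2.** *Let $k$ be large and $n\ge N$. Suppose that $|y|\ge N$, that $\sum_iy_iv_i(t)\ge\theta|y|$ whenever $w(t)>0$, and that $\langle w(b-z_i)\rangle\ge\theta$ whenever $y_i>0$. Then $\sigma_k(D)\ge\langle w\rangle-\theta$.*

*Proof.* Scale $y$ down so that $|y|=N$. Put each item $i$ in $I$ independently with probability $y_i$. By Bernstein's inequality, a transaction of positive weight fails to support $I$ with probability at most $e^{-\theta^2N/3}=o(\theta)$. We can therefore fix $I$ with $k\le|I|\le2N$ for which these failures have mass at most $\theta/2$.

Set $w$ to zero on the failures. This changes $\langle w\rangle$ and each $\langle w(b-z_i)\rangle$ by at most $\theta/2$.

Now put each transaction $t$ in $T$ independently with probability $w(t)$. Consider $\mu(T)$ and the averages $\langle1_T(b-z_i)\rangle$ for $i\in I$. By Hoeffding's inequality, the probability that any of them falls more than $\theta/2$ below its expectation is at most $(2N+1)e^{-n\theta^2/2}=o(1)$. Any other outcome gives the required block. ∎

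### 4.3 Balanced Transactions

The starting surplus required by Lemma 4.1 need not exist. The obstruction is a set of transactions on which the items have error rates very close to $a$. In that situation only a constant factor of that set's mass is lost.

**LEMMA 4.3.** *Fix $0<a\le b<1$. There is $c>0$ such that the following holds for large $k$. Let $D$ be an ETI block with $n,m\ge K(k)$. If $X\subseteq T_0$ satisfies $\mu(X)\ge1/\ln k$ and*

$$\frac1m\sum_i|\langle v_i\rangle_X|\le k^{-1/2}\ln^{-2}k,\tag{4.3}$$

*then $\sigma_k(D)\ge c\,\mu(X)$.*

The proof is given in the appendix.

### 4.4 Identification of the AFI

*Proof of Theorem 2.* Put $\gamma=k^{-1/2}\ln^{-3}k$ and $\beta=\ln^{-1/2}k$. By the minimax theorem, we may define

$$V=\max_y\min_{\langle w\rangle=\beta}\langle ws_y\rangle=\min_{\langle w\rangle=\beta}\frac1m\sum_i\langle wv_i\rangle_+.$$

**Case 1: $V>2\gamma$.** For a maximizing $y^0$, the set where $s_{y^0}\le2\gamma$ has mass less than $\beta$. Otherwise a weight supported on that set would give a value at most $2\gamma$.

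Replace the thresholds by $a-\gamma$ and $b-\gamma$. This lowers each surplus by at most $\gamma$. It changes $\kappa$ by $o(1)$, by the formula following Theorem 1. For any fixed small $\xi$ and large $k$, Lemma 4.1 then applies. It gives $y,w$ with $|y|\ge\gamma m\ge N$ and

$$\langle w\rangle=(1-\xi)(1-3\xi)\frac{2\kappa+o(1)}{\ln k}.$$

In terms of the original thresholds, its two conclusions read

$$\sum_iy_iv_i(t)\ge\gamma|y|\ge\theta|y|,\qquad\langle w(b-z_i)\rangle\ge\gamma\langle w\rangle\ge\theta.$$

Lemma 4.2 gives the result, provided $\xi$ is small enough in terms of $\eta$.

**Case 2: $V\le2\gamma$.** Take a minimizing $w$. Since $D$ is an ETI block, $\sum_i\langle wv_i\rangle\ge0$. Hence $m^{-1}\sum_i|\langle wv_i\rangle|\le4\gamma$.

Put each transaction $t$ in $X$ independently with probability $w(t)$. Bounding variances shows that

$$|\mu(X)-\beta|+\frac1m\sum_i|\langle(1_X-w)v_i\rangle|$$

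has expectation at most $n^{-1/2}\le\gamma$. Some $X$ therefore has $\mu(X)\ge\beta/2$ and $m^{-1}\sum_i|\langle v_i\rangle_X|\le10\gamma/\beta$.

For large $k$ this implies (4.3). Lemma 4.3 gives $\sigma_k(D)\ge c\beta/2$, which exceeds $2\kappa/\ln k$. ∎

## 5 Conclusion

For fixed $0<\epsilon_r\le\epsilon_c<1$ and $k\to\infty$, the support that can be guaranteed for an AFI with at least $k$ items, inside a sufficiently large strong ETI, is a fraction $(2\kappa+o(1))/\ln k$ of the support of the ETI. This is the limit of any improvement to the postprocessing step of [2].

The result is asymptotic and concerns the worst case, so it does not predict the behavior of short itemsets in typical data. We do not know whether polynomially many items and transactions suffice for the sharp constant when $\epsilon_r=\epsilon_c$.

## References

[1] C. Yang, U. Fayyad, P. S. Bradley. Efficient discovery of error-tolerant frequent itemsets in high dimensions. In SIGKDD 2001.

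[2] J. Liu, S. Paulsen, X. Sun, W. Wang, A. Nobel, J. Prins. Mining approximate frequent itemsets in the presence of noise: algorithm and analysis. In SDM 2006.

[3] H. Cheng, P. S. Yu, J. Han. AC-Close: efficiently mining approximate closed itemsets by core pattern recovery. In ICDM 2006.

[4] R. Gupta, G. Fang, B. Field, M. Steinbach, V. Kumar. Quantitative evaluation of approximate frequent pattern mining algorithms. Technical Report 09-005, University of Minnesota, 2009.

[5] A. K. Poernomo, V. Gopalkrishnan. Towards efficient mining of proportional fault-tolerant frequent itemsets. In SIGKDD 2009.

[6] S. Liu, C. K. Poon. On mining approximate and exact fault-tolerant frequent itemsets. Knowledge and Information Systems, 2018.

[7] P. Erdős, J. Pach. On a quasi-Ramsey problem. Journal of Graph Theory, 7:137–147, 1983.

[8] R. J. Kang, E. Long, V. Patel, G. Regts. On a Ramsey-type problem of Erdős and Pach. arXiv:1411.4459.

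[9] V. Falgas-Ravry, K. Markström, J. Verstraëte. Full subgraphs. arXiv:1505.03072.

[10] R. R. Yager. On ordered weighted averaging aggregation operators in multicriteria decisionmaking. IEEE Transactions on Systems, Man, and Cybernetics, 18:183–190, 1988.

[11] R. Impagliazzo. Hard-core distributions for somewhat hard problems. In FOCS 1995.

[12] A. Frieze, R. Kannan. Quick approximation to matrices and applications. Combinatorica, 19:175–220, 1999.

## 6 Appendix

We first show that bounded violations of the row and column constraints can be removed at the cost of a constant factor.

**LEMMA 1.** *For every $p\in(0,1]$ and $C>0$ there is $c>0$ with the following property. Let $X$ be a finite set with uniform probability measure $\nu$. Let $u_j$, $j\in J_0$, be finitely many real functions on $X$, with sum $g$. Suppose that*

$$\nu\{g\ge1\}\ge p,\qquad\langle g_-\rangle_X+\sum_j\big(\langle u_j\rangle_X\big)_-\le C.$$

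*Then there are $S\subseteq X$ and $J\subseteq J_0$ such that $\nu(S)\ge c$, $\sum_{j\in J}u_j\ge c$ on $S$, and $\langle u_j\rangle_S\ge0$ for every $j\in J$.*

**Proof of Lemma 1:** Put $L=\lceil4(C+1)/p\rceil+2$ and $\rho=1/(2L+4)$. Define

$$M(S,J)=\Big\langle1_S\sum_{j\in J}u_j\Big\rangle_X,\qquad H(S,J)=M(S,J)-\rho\,\nu(S).$$

For $l=1,\dots,L$, choose $(S_l,J_l)$ to maximize $H$ among subsets of the rows and columns not yet used. Empty sets are allowed. By maximality, $\sum_{j\in J_l}u_j\ge\rho$ on $S_l$, and $M(S_l,\{j\})\ge0$ for $j\in J_l$. It remains to show that some $S_l$ is large.

Let $R$ and $Q$ be the rows and columns left at the end. Maximality also gives

$$\sum_{j\in J_l}u_j\le\rho\ \text{ on }R,\qquad M(S_l,\{j\})\le0\ \text{ for }j\in Q.\tag{6.1}$$

Let $(S,J)$ maximize $H$ within $R\times Q$, with value $H^*$. Since $H(S_l\cup S,J_l\cup J)\le H(S_l,J_l)$, we obtain from (6.1)

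$$H^*\le-M(S_l,J)-M(S,J_l)\le-M(S_l,Q)-M(R,J_l)+\rho.$$

Sum over $l$ and use $M(R,Q)\le H^*+\rho$. This yields

$$\begin{aligned}LH^*&\le2M(R,Q)-M(X,Q)-M(R,J_0)+L\rho\\&\le2H^*+C+(L+2)\rho.\end{aligned}$$

Thus $H^*\le p/4$.

By (6.1), each $t\in R$ with $g(t)\ge1$ has $\sum_{j\in Q}u_j(t)-\rho\ge1-(L+1)\rho\ge1/2$. These rows therefore have measure at most $2H^*\le p/2$. It follows that some $S_l$ has measure at least $p/(2L)$. Take $c=\min\{\rho,p/(2L)\}$. ∎

**Proof of Lemma 4.3:** Let $\nu$ be the uniform measure on $X$. Both cases below use the following observation.

Draw $\ell$ items independently and uniformly, and let $g$ be the sum of their functions $v_i$. The number of zeros drawn in each row is binomial with parameter at most $a$. By the central limit theorem, there is $p=p(a)>0$ such that $P(g(t)\ge\sqrt\ell)\ge2p$ for every $t$ and all large $\ell$. Hence, with probability at least $p$,

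$$U=\{t\in X:g(t)\ge\sqrt\ell\}\quad\text{satisfies}\quad\nu(U)\ge p.\tag{6.2}$$

**The case $a<b$.** Put $\alpha=p(b-a)^2/2$. Call two items $i,j$, possibly equal, *neighbors* if $\langle v_iv_j\rangle_X\ge\alpha$.

Suppose first that some item has a set $B$ of at least $m/(\sqrt k\ln k)$ neighbors. Let $f=|B|^{-1}\sum_{j\in B}v_j$. Then $\langle|f|\rangle_X\ge\alpha$, while (4.3) gives $|\langle f\rangle_X|\le1/\ln k$. Thus $\langle f_+\rangle_X\ge\alpha/3$. Since $f\le1$, we get $\nu\{f\ge\alpha/6\}\ge\alpha/6$.

Apply Lemma 1 to $u_j=6v_j/(\alpha|B|)$, $j\in B$, with parameters $\alpha/6$ and $12/\alpha$. The result is an AFI block with $\Omega(|X|)$ transactions and $\Omega(|B|)$ items. As $|B|\ge k\ln^{14}k$, this suffices.

Otherwise, draw $\ell=2k$ items. By the Chernoff bound, with probability $1-o(1)$ each draw has at most $4\sqrt k/\ln k$ neighbors among the other draws. The expected number of repeated draws is at most $\ell^2/m$, so with probability $1-o(1)$ there are at most $\sqrt k/\ln k$ repeats. Fix a sample with both properties and (6.2).

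Let $B$ now be the set of draws with $\langle z_j\rangle_U>b$. Then

$$2\alpha|B|^2\le\Big\langle\Big(\sum_{j\in B}v_j\Big)^2\Big\rangle_X\le\alpha|B|^2+\Big(1+\frac{4\sqrt k}{\ln k}\Big)|B|.$$

Therefore $|B|=o(\sqrt k)$. Delete $B$ and the repeats. At least $k$ distinct items remain, and each row sum changes by $o(\sqrt k)$. By (6.2), these items form an AFI block with $U$.

**The case $a=b$.** We proceed in four steps.

*Step 1: grouping the items.* Given a partition of $I_0$, let $\bar v_i$ be the average of $v_j$ over the group containing $i$. Put $e_i=v_i-\bar v_i$, so that $|e_i|\le1$. For a group $G$, define

$$\Delta(G)=\max_{f:X\to[-1,1]}\frac1{|G|}\sum_{i\in G}|\langle fe_i\rangle_X|.$$

We claim that some partition into at most $2^{k^6}$ groups satisfies

$$\sum_G\frac{|G|}{m}\Delta(G)\le k^{-3}.\tag{6.3}$$

Start with one group. While (6.3) fails, split each group according to the sign of $\langle fe_i\rangle_X$, where $f$ is a maximizer for that group. If $\bar v_i'$ denotes the new means, the energy $m^{-1}\sum_i\langle\bar v_i^2\rangle_X$ increases by

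$$\frac1m\sum_i\langle(\bar v_i'-\bar v_i)^2\rangle_X\ge\Big(\sum_G\frac{|G|}m\Delta(G)\Big)^2>k^{-6}.$$

The first inequality is Cauchy–Schwarz, using that the sign is constant on each new group. The energy lies in $[0,1]$, so there are at most $k^6$ rounds. This proves the claim.

*Step 2: sampling.* Draw $\ell=\lceil k\ln k\rceil$ items. With probability $1-o(1)$, all of the following hold.

- The draws are distinct, and each lies in a group of size at least $2N$. This uses $m\ge\exp(k^6)$.
- Each draw lies in a group with $\Delta(G)\le k^{-3/2}$. This uses (6.3) and Markov's inequality.
- The sum of $|\langle e_ie_j\rangle_X|$ over ordered pairs of different draws is at most 1. Its expectation is at most $\ell^2k^{-3}$, by (6.3).

Each $g(t)$ has nonnegative expectation and variance at most $\ell$. Together with (4.3), this shows that

$$\langle g_-\rangle_X+\sum_{j\text{ drawn}}\big(\langle v_j\rangle_X\big)_-$$

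has expectation at most $2\sqrt\ell$. It is therefore at most $4\sqrt\ell/p$ with probability at least $1-p/2$. Fix a sample with all these properties and (6.2).

Apply Lemma 1 to the functions $v_j/\sqrt\ell$. It gives a constant $c_1>0$ and an AFI block $S\times J$ with

$$\nu(S)\ge c_1,\qquad\sum_{j\in J}v_j\ge c_1\sqrt\ell\ \text{ on }S.$$

If $|J|\ge k$ we are done. Assume from now on that $|J|<k$.

*Step 3: passing to group means.* Put $h=k^{-1/2}$. For every $A\subseteq J$, Step 2 gives $\langle(\sum_{j\in A}e_j)^2\rangle_X\le|A|+1\le k$. Hence

$$\Big\langle\Big|\sum_{j\in A}(e_j+h)\Big|\Big\rangle_S\le\sqrt k/c_1+\sqrt k=o(\sqrt\ell).\tag{6.4}$$

For $j\in J$, consider on $S$ the functions

$$u_j=\frac{2(\bar v_j-h)}{c_1\sqrt\ell}=\frac{2v_j}{c_1\sqrt\ell}-\frac{2(e_j+h)}{c_1\sqrt\ell}.$$

The first terms on the right have nonnegative averages on $S$, and their sum is at least 2 throughout $S$.

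By (6.4) with $A=J$, the sum $\sum_ju_j$ is at least 1 on half of $S$, and its negative part has average $o(1)$. By (6.4) with $A=\{j:\langle u_j\rangle_S<0\}$, we also have $\sum_j(\langle u_j\rangle_S)_-=o(1)$.

Lemma 1 therefore applies on $S$, with parameters $1/2$ and 1. It gives a constant $c_2>0$, a set $S'\subseteq S$ with $\nu(S')\ge c_1c_2$, and a nonempty $J'\subseteq J$ such that

$$\frac1{|J'|}\sum_{j\in J'}\bar v_j\ge h\ \text{ on }S',\qquad\langle\bar v_j\rangle_{S'}\ge h\ \text{ for }j\in J'.\tag{6.5}$$

*Step 4: replacing each mean by its group.* Choose $j$ uniformly from $J'$, and then choose $i$ uniformly from the group of $j$. Each item is chosen with probability at most $1/(2N)$. By (6.5), the expectation of $v_i(t)$ is at least $h$ for every $t\in S'$.

By Step 2, the expectation of $|\langle e_i\rangle_{S'}|$ is at most $k^{-3/2}/(c_1c_2)$. By (6.5) and Markov's inequality, the event $\langle v_i\rangle_{S'}<h/2$ has probability $O(1/k)\le h/2$.

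Condition on the complement of this event, and let $y_i$ be $N$ times the resulting probability of item $i$. Then $y\in[0,1]^m$ and $|y|=N$. Since $v_i\le1$, we also have $\sum_iy_iv_i\ge hN/2\ge\theta N$ on $S'$.

Finally, take $w=1_{S'}$. Whenever $y_i>0$,

$$\langle w(b-z_i)\rangle=\mu(S')\langle v_i\rangle_{S'}\ge\frac{c_1c_2h}{2\ln k}\ge\theta.$$

Lemma 4.2 now gives $\sigma_k(D)\ge\mu(S')-\theta\ge c_1c_2\,\mu(X)/2$. ∎
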